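# Typical Distances on the Characteristic Imset Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms for causal discovery walk along edges of the characteristic imset polytope $\mathrm{CIM}_n$. Its diameter describes the worst pair of vertices, and we ask about a typical pair. We show that almost every pair is an edge: the proportion of non-edges is asymptotic to $\lambda^2/n$ for an explicit constant $\lambda^2\approx6.50$. For two independent Erdős–Rényi DAGs we determine the thresholds for distance at most three, two and one.

## 1. Introduction

The *characteristic imset* of a directed acyclic graph (DAG) $G$ on $[n]$ is the 0/1-vector $c_G$ with $c_G(S)=1$ exactly when $S\subseteq \mathrm{pa}_G(v)\cup\{v\}$ for some $v\in S$. These vectors are the vertices of the polytope $\mathrm{CIM}_n$ of Studený, Hemmecke and Lindner [14], over which score-based causal discovery is a linear program. Write $\mathrm{dist}(G,H)$ for the distance between $c_G$ and $c_H$ in the graph of this polytope, and call $G$ and $H$ *adjacent* if it is $1$.

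Linusson, Restadh and Solus [5] showed that standard greedy algorithms move along edges of $\mathrm{CIM}_n$. Restadh [8] used the diameter to measure how well connected the polytope is, and bounded it by $2n-2$. The families of edges constructed in [5, 6, 8] either preserve the skeleton or change it at a single node. They do not tell us how far apart two unrelated DAGs usually are, which is the question of this paper.

In Section 2.2 we show that two uniformly random vertices are adjacent with probability $1-(\lambda^2+o(1))/n$, where $\lambda=2.550\ldots$ is explicit.

Simulations in causal discovery commonly use the model $\mathbb D(n,p)$: order the nodes uniformly at random, and include each forward arc independently with probability $p$ [2, 5]. In Sections 2.1 and 2.3 we show that two independent samples have the following distance with probability tending to one.

| Expected degree $np$ | Distance |
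|---|---|
| $1\le np\le(\frac14-\varepsilon)\log n$ | at least $4$ |
| $(\frac14+\varepsilon)\log n\le np\le(\frac12-\varepsilon)\log n$ | $3$ |
| $(\frac12+\varepsilon)\log n\le np\ll\sqrt n\log n$ | $2$ |
| $\sqrt n\log n\ll np\le n/2$ | $1$ |

At $p=\theta\log n/\sqrt n$ the probability of adjacency tends to $e^{-1/(4\theta^2)}$.

The closest earlier work is that of Linusson and Restadh [4]. They prove that almost every pair of vertices of the chordal graph polytope is an edge or has the same sum as another pair, and they ask whether this *rhombus criterion* holds for $\mathrm{CIM}_n$. Our proof shows that it accounts for almost all non-edges of $\mathrm{CIM}_n$. Graphs of density tending to one are known for pedigree polytopes [7] and for sparse random 0/1-polytopes [1].

### 1.1. Background

DAGs have *nodes* and *arcs*. Neighbours, degrees and components refer to the skeleton. The *family* of $v$ is $\mathrm{fa}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$, and $\mathrm{de}_G(v)$ is its set of descendants, excluding $v$. A set is *ancestral* if it contains the parents of all its nodes. A *v-structure* is an induced subgraph $u\to v\leftarrow u'$. We have $c_G=c_H$ exactly when $G$ and $H$ are Markov equivalent, that is, have the same skeleton and v-structures [14, 15].

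Let $\chi_{v,P}(S)=1$ if $v\in S\subseteq P\cup\{v\}$, and $0$ otherwise. Put $\chi_{v,G}=\chi_{v,\mathrm{pa}_G(v)}$. On nonempty sets we then have (see [13])
$$c_G=\sum_v\chi_{v,G}.\tag{1}$$

Logarithms are natural, and "whp" means with probability tending to one. Let $a_n$ and $m_n$ count the DAGs and the Markov equivalence classes on $[n]$. Put
$$\hat a_n=\frac{a_n}{n!\,2^{\binom n2}},\qquad \varphi(z)=\sum_{k\ge0}\frac{(-z)^k}{k!\,2^{\binom k2}},$$
and let $\rho=1.488\ldots$ be the least positive zero of $\varphi$. Besides Chernoff bounds, we use three known results.

**Theorem 1.1** [9, 12]. *We have $\sum\hat a_nz^n=1/\varphi(z)$, and $\rho^n\hat a_n$ converges to a positive constant.*

**Theorem 1.2** [10, Theorem 1.3]. *The ratio $m_n/a_n$ converges to a positive constant.*

**Theorem 1.3** [3]. *Fix $k$ and $\varepsilon>0$. If $np\ge(1/k+\varepsilon)\log n$, then whp every component of the binomial random graph other than the largest has fewer than $k$ nodes.*

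## 2. Typical distances in CIM polytopes

We begin with one necessary and one sufficient condition for adjacency. Call $U\subseteq[n]$ *exchangeable* if interchanging the parent sets of its nodes between $G$ and $H$ produces two DAGs. This holds if $U$ is ancestral in both, or is a component of either. A single node $v$ is exchangeable exactly when
$$\mathrm{pa}_H(v)\cap\mathrm{de}_G(v)=\mathrm{pa}_G(v)\cap\mathrm{de}_H(v)=\emptyset.$$
Put $\delta_U=\sum_{v\in U}(\chi_{v,H}-\chi_{v,G})$. The following is an instance of the rhombus criterion [4, 8].

**Lemma 2.1.** *If $\mathrm{dist}(G,H)\le1$ and $U$ is exchangeable, then $\delta_U=0$ or $\delta_{[n]\setminus U}=0$.*

*Proof.* The vertices $c_G+\delta_U$ and $c_H-\delta_U$ have the same midpoint as $c_G$ and $c_H$. So they lie in the face $\mathrm{conv}(c_G,c_H)$. ∎

A *mixture* of $G$ and $H$ is a random DAG $Y$ with $\mathbb E\,c_Y=(c_G+c_H)/2$. We discard outcomes of probability zero. Distinct vertices $c_G,c_H$ are adjacent exactly when $c_Y\in\{c_G,c_H\}$ for every mixture. To verify this, it suffices to show that $c_Y=c_G$ on an event of probability $1/2$, since the conditional mean on the complement is then the vertex $c_H$.

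The $2n$ symbols $(v,G)$ and $(v,H)$ are called *slots*. Each has a parent set and a family. The slot $(v,G)$ is *rigid* if $\mathrm{pa}_G(v)\ne\mathrm{pa}_H(v)$ and $\mathbb P(\mathrm{pa}_Y(v)=\mathrm{pa}_G(v))=1/2$ for every mixture, and similarly for $(v,H)$. If $\mathcal R$ is a set of rigid slots, then cancelling their terms in (1) gives
$$\sum_{(v,Q)}\mathbb P(\mathrm{pa}_Y(v)=Q)\,\chi_{v,Q}=\frac12\sum_{s\notin\mathcal R}\chi_s,\tag{2}$$
where the left sum omits the pairs $(v,Q)$ that come from $\mathcal R$.

**Lemma 2.2.** *Let $\mathcal R$ be a set of rigid slots, and let $s\notin\mathcal R$ be a slot at $v$ with parent set $P\neq\emptyset$. Suppose that every other slot outside $\mathcal R$ whose family contains $P$ has parent set $P$ and is not at $v$. Then $s$ is rigid.*

*Proof.* The two parent sets at $v$ differ, whether or not the other slot at $v$ is in $\mathcal R$. The right side of (2) is $1/2$ at $P\cup\{v\}$, and vanishes at $P$ and at all proper supersets of $P\cup\{v\}$. Suppose that a term $(u,Q)$ on the left contributes at $P\cup\{v\}$. Then $u=v$, since otherwise it contributes at $P$. Also $Q=P$, since it contributes at $Q\cup\{v\}$. So $(v,P)$ has probability $1/2$. ∎

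Now fix ancestral sets $A$ of $G$ and $B$ of $H$. The *main* slots are $(v,G)$ for $v\notin A$ and $(v,H)$ for $v\notin B$. Starting from one main slot, we *settle* further main slots by the following rules, and by the same rules with $G$ and $H$ interchanged.

- **(R1)** If $(v,G)$ is settled, then so is $(v,H)$.
- **(R2)** If $G$ has a path $v\to u_1\to\dots\to u_k$ with $u_k\in\mathrm{pa}_H(v)$ and all $(u_i,G)$ settled, then $(v,H)$ is settled.

**Proposition 2.3.** *The DAGs $G$ and $H$ are adjacent if the following hold.*

1. *All main slots are rigid.*
2. *All main slots can be settled starting from one of them.*
3. *For each $v\in A\cap B$, every neighbour of $v$ in $H|_B$ is reached from $v$ by a directed path of $G$ that meets $A$ only in $v$. The same holds with $(G,A)$ and $(H,B)$ interchanged.*

*Proof.* We have $c_G\ne c_H$, since otherwise the constant $G$ is a mixture and no slot is rigid. Let $Y$ be a mixture. By symmetry, let the starting slot belong to $G$, and let $X$ be the event that $Y$ uses its parent set.

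We claim that settled slots of $G$ are used exactly on $X$, and settled slots of $H$ exactly on $X^c$. Inductively, in either rule $(v,H)$ cannot be used on $X$, because $v$ would have two parent sets or $Y$ would have a cycle. As it is used with probability $1/2$, the claim follows. Thus (2) becomes
$$\mathbb E\Big[1_X\sum_{v\in A}\chi_{v,Y}\Big]+\mathbb E\Big[1_{X^c}\sum_{v\in B}\chi_{v,Y}\Big]=\frac12\sum_{v\in A}\chi_{v,G}+\frac12\sum_{v\in B}\chi_{v,H}.\tag{3}$$

Suppose that $Y$ has an arc $u\to v$ with $v\in A$ at an outcome in $X$. By (3), $u$ and $v$ are neighbours in $G|_A$ or in $H|_B$. In the latter case the path of condition 3 lies in $Y$ and closes a cycle. Hence they are neighbours in $G|_A$, and $A$ is ancestral in $Y$ on $X$. The symmetric statement holds on $X^c$.

By condition 3, no arc of $H|_B$ has both ends in $A$. So for $S\subseteq A$ with $|S|\ge2$, the second terms on both sides of (3) vanish. This gives $\mathbb E[c_Y(S)\mid X]=c_G(S)$, so $c_Y(S)=c_G(S)$ on $X$. Since the nodes outside $A$ have the same parents in $Y$ and $G$ on $X$, we obtain $c_Y=c_G$ on $X$. ∎

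### 2.1. Dense DAGs

**Theorem 2.4.** *Let $G,H\sim\mathbb D(n,p)$ be independent, where $np\to\infty$ and $p\le1/2$. If $p\sqrt n/\log n\to\theta\in[0,\infty]$, then the probability that $G$ and $H$ are adjacent tends to $e^{-1/(4\theta^2)}$.*

We need two lemmas. The first uses the description of descendants as a birth process [11].

**Lemma 2.5.** *On nodes $u_0,\dots,u_{m+1}$, include each forward arc other than $u_0\to u_{m+1}$ independently with probability $p$. For $1\le r\le m$, the probability that there is no directed path from $u_0$ to $u_{m+1}$ is at most $re^{-p(m-r)}+e^{-pr}$.*

*Proof.* Examine $u_1,u_2,\dots$ in turn. When $d$ nodes have been reached, counting $u_0$, the wait for the next is geometric with failure probability $(1-p)^d$. It is dominated by $1+E_d/(pd)$, where the $E_d$ are independent standard exponentials. The sum $\sum_{d\le r}E_d/d$ has the law of the maximum of $r$ such variables. So $r$ of $u_1,\dots,u_m$ are reached, except with probability at most $re^{-p(m-r)}$. The probability that none of these is a parent of $u_{m+1}$ is at most $e^{-pr}$. ∎

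For later use we generalise the model. In a *$(p,w)$-random* DAG the forward arcs between positions at most $w$ apart are prescribed arbitrarily, and the other forward arcs are independent with probability $p$. The nodes are assigned to the positions uniformly at random. Let $x(v)$ and $y(v)$ be the positions of $v$ in $G$ and $H$, and put
$$L=\Big\lceil\frac{100(w+1)\log n}{p}\Big\rceil,\quad A=\{x\le L\},\quad B=\{y\le L\},\quad T=\{x,y>n-L\}.$$

**Lemma 2.6.** *Let $G,H$ be independent $(p,w)$-random DAGs, where either*

- *(a) $w=0$, $p\le1/2$ and $p=\Omega(\log n/\sqrt n)$, or*
- *(b) $w=\lceil2\log n\rceil$ and $p=1/2$.*

*Except with probability $o(1)$ in case (a) and $o(1/n)$ in case (b), conditions 1 and 3 of Proposition 2.3 hold, and all main slots at nodes outside $T$ can be settled starting from one of them.*

*Proof.* *Rigidity.* Fix $v\notin A$ and a slot other than $(v,G)$, at a node $z$. At least $L-3w-1\ge L/2$ nodes precede $v$ by more than $w$ in $G$ and are more than $w$ from $z$ in the order of that slot. Each is independently a parent of $v$ outside the family of that slot with probability at least $p/2$. So the family contains $\mathrm{pa}_G(v)$ with probability at most $n^{-25}$. Take a union bound, also over the main slots of $H$, and apply Lemma 2.2 with $\mathcal R=\emptyset$.

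*Settling.* Put $U_G=\{x>2n/3,\ y\le n/3\}$ and $U_H=\{x\le n/3,\ y>2n/3\}$, and let
$$U_1=\{x>3n/4,\ y\le L\},\qquad U_2=\{x>n-L,\ y\le n/4\}.$$
Within the stated error, $U_G$ and $U_H$ have at least $n/10$ nodes each, and $U_1,U_2$ and their mirror images have at least $L/5$ each. Condition on such positions.

Join $u\in U_H$ to $v\in U_G$ if $u\to v$ is in $G$ and $v\to u$ is in $H$. By (R2), each of $(u,H)$ and $(v,G)$ then settles the other. This random bipartite graph has edge probability $p^2=\Omega(\log^2n/n)$, so it is connected except with probability $o(1/n)$. Thus one slot settles all $G$-slots on $U_G$ and all $H$-slots on $U_H$.

Suppose that $v$ satisfies
$$x(v)\le3n/4\ \text{ and }\ y(v)>L,\qquad\text{or}\qquad x(v)\le n-L\ \text{ and }\ y(v)>n/4.\tag{4}$$
Then one of the sets $U_1,U_2\subseteq U_G$ lies after $v$ in $G$ and before $v$ in $H$. Discard its nodes within $w$ of $v$ in either order, and keep every $(w+1)$th remaining node in the order of $G$. This leaves $m\ge20\log n/p-2$ nodes. Apply Lemma 2.5 to them with $r=\lfloor m/2\rfloor$, letting $v$ play both ends and taking the last arc from $H$. It shows that (R2) settles $(v,H)$, except with probability $O(n^{-9})$. The mirror statement holds for $(v,G)$.

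If $(v,H)$ is main, $v\notin T$ and (4) fails, then $x(v)>3n/4$ and $y(v)\le n-L$. So $(v,G)$ is settled by the mirror statement, and (R1) applies. The main slots of $G$ are treated symmetrically.

*Condition 3.* Apply Lemma 2.5 in the same way to $\{L<x\le2L\}$. Except with probability $O(n^{-7})$, every $v\in A$ reaches every $u$ with $x(u)>2L$ through this set, and symmetrically in $H$. Condition 3 can then fail only if an arc of $G$ or $H$ has both ends in $\{x,y\le2L\}$. The expected number of such arcs is $O(pL^4/n^2)$. This is $O(\log n/\sqrt n)$ in case (a) and $o(1/n)$ in case (b). ∎

*Proof of Theorem 2.4.* Fix $t>0$ and put $\ell=\lfloor t\sqrt n\rfloor$. The probability that no node is among the last $\ell$ in both orders is
$$\binom{n-\ell}{\ell}\Big/\binom n\ell\longrightarrow e^{-t^2}.$$

Let $\theta t<1/2$, and condition on orders having such a node $v$. The expected number of directed paths of $G$ from $v$ to $\mathrm{pa}_H(v)$ is at most
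$$\sum_k\binom\ell kp^{k+1}\le pe^{p\ell}\le n^{-1/2+\theta t+o(1)}\to0.$$
By symmetry, $v$ is whp exchangeable. Since $np\to\infty$, whp its two parent sets differ, as do the skeletons of $G-v$ and $H-v$. Lemma 2.1 gives $\mathrm{dist}(G,H)\ge2$. Thus $\mathbb P(\mathrm{dist}\le1)\le e^{-t^2}+o(1)$, and letting $t$ increase to $1/(2\theta)$ gives the upper bound.

If $\theta=\infty$, then whp $T=\emptyset$, and Lemma 2.6 and Proposition 2.3 give adjacency. Let $0<\theta<\infty$ and $\theta t>1/2$, and choose $\eta>0$ with $\theta(t-\eta)>1/2$. Since $\mathbb E|T|=O(1)$, whp $|T|\le\log n$. Suppose that no node is among the last $\ell$ in both orders, and take $v\in T$, say with $x(v)\le n-\ell$. At least $\ell-\log n$ nodes outside $T$ follow $v$ in $G$, and all of them precede $v$ in $H$. By Lemma 2.5 with $r=\lceil\eta\sqrt n\rceil$, they supply a path for (R2), except with probability
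$$n^{1/2-\theta(t-\eta)+o(1)}+n^{-\theta\eta+o(1)}.$$
Together with Lemma 2.6 and (R1), this whp settles both slots at every node of $T$. So adjacency has probability at least $e^{-t^2}-o(1)$. Let $t$ decrease to $1/(2\theta)$. ∎

### 2.2. Uniformly Random Vertices

A uniformly random DAG does not have the law $\mathbb D(n,1/2)$, and a uniformly random vertex weights the DAGs differently again. Case (b) of Lemma 2.6 lets us handle both.

**Theorem 2.7.** *The proportion of pairs of vertices of $\mathrm{CIM}_n$ that are not edges is $(\lambda^2+o(1))/n$, where*
$$\lambda=\frac{\rho\,\varphi(\rho/4)}{\varphi(\rho/2)}=2.550\ldots.$$

*Proof.* Let $\nu$ be the law of a uniform member of a uniform Markov equivalence class. By Theorem 1.2, $\nu$ has bounded density with respect to the uniform law on DAGs. So exceptional events may be estimated under the uniform law. Take $w$ and $L$ as in case (b).

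*Reduction to case (b).* We use the tower decomposition, as in [10]. Divide a uniform DAG into levels by repeatedly removing all sources. The probability of a level with $k$ nodes preceded by $j$ nodes is at most
$$\frac{\hat a_j\,\hat a_{n-j-k}}{\hat a_n\,k!\,2^{\binom k2}}=O\big(\rho^k2^{-\binom k2}\big).$$
So all levels have at most $\log n$ nodes, except with probability $O(n^{-3})$. Given the levels and the arcs between consecutive levels, the other forward arcs between levels are independent with probability $1/2$. Order the nodes by level, breaking ties at random. Conditional on such level sizes and on the arcs between positions at most $w$ apart, the DAG is $(1/2,w)$-random.

Call a node *late* if it has fewer than $L$ descendants. Call a DAG *tame* if it has at most $3L$ late nodes, each has $n/2\pm n^{2/3}$ parents, and every arc into a late node lies in a v-structure. A uniform DAG is tame except with probability $O(n^{-3})$. Indeed, by Chernoff bounds, nodes outside the last $3L$ positions have at least $L$ children. Each remaining node $z$ has the required number of parents and, for every $u\ne z$, a parent that is neither $u$ nor a neighbour of $u$.

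*The obstruction.* We claim that, outside an event of probability $o(1/n)$,
$$G,H\text{ are non-adjacent}\iff\text{some node is late in both and exchangeable}.\tag{5}$$
We may assume that the conclusion of Lemma 2.6 holds, that both DAGs are tame, and that $G-v$ and $H-v$ have different skeletons for every $v$. We may also assume $|T|\le1$, which fails with probability $O(L^4/n^2)$.

A late node of $G$ has more than $L$ parents. Its $G$-slot is therefore main, hence rigid, and its two parent sets differ. If it is exchangeable, Lemma 2.1 shows non-adjacency. Conversely, suppose that the right side of (5) fails. Then $T$ is empty or consists of one node that is not exchangeable. In the second case (R2) settles one of its slots and (R1) the other. Proposition 2.3 proves the claim.

*Its probability.* Fix tame $G,H$ and relabel $H$ by a uniform permutation $\pi$, an operation that preserves $\nu$. Take late nodes $v$ of $G$ and $v'$ of $H$, with $j$ and $j'$ descendants. Given $\pi(v')=v$, expose the images of $\mathrm{de}_H(v')$ and then the preimages of $\mathrm{de}_G(v)$, one at a time. The two descendant sets meet with probability $O(L^2/n)$. Otherwise, each exposed node avoids the relevant parent set with probability $1/2+O(n^{-1/3})$. Hence
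$$\mathbb P\big(\pi(v')=v\text{ and }v\text{ is exchangeable}\big)=\frac{2^{-j-j'}+O(Ln^{-1/3})}{n}.$$
There are at most $9L^2$ such events, and any two occur together with probability $O(n^{-2})$. Their union thus has probability $\psi(G)\psi(H)/n+o(1/n)$, uniformly, where
$$\psi(G)=\sum_{v\text{ late}}2^{-|\mathrm{de}_G(v)|}.$$
As $\psi\le n$, it remains to show that $\mathbb E_\nu\psi\to\lambda$.

*The constant.* Let $s_d$ count the DAGs on $[d]$ with a unique source, and put $\hat s_d=s_d/(d!\,2^{\binom d2})$. Consider the pairs $(G,v)$ for which $Z=\{v\}\cup\mathrm{de}_G(v)$ has $d$ nodes. Such a pair is specified by $Z$, a DAG on $Z$ with a unique source, the DAG $G-Z$, and an arbitrary set of arcs from outside into $Z$. So their number $q_{n,d}$ satisfies
$$q_{n,d}/a_n=\hat s_d\,\hat a_{n-d}/\hat a_n.$$
This is bounded uniformly in $n$ and $d$, since $\hat s_d\le\hat a_d$. Summing over $d$ gives $n\hat a_n=\sum_d\hat s_d\hat a_{n-d}$. Therefore, for $|z|<\rho$,
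$$\sum_d\hat s_dz^d=-\frac{z\varphi'(z)}{\varphi(z)}=\frac{z\varphi(z/2)}{\varphi(z)}.$$

If $G$ is tame and $d\le L$, then every arc with head in $Z$ lies in a v-structure. The DAGs equivalent to $G$ are then exactly those obtained by replacing $G-Z$ by an equivalent DAG, so the classes of $G$ and $G-Z$ have equal size. Non-tame DAGs account for only $o(m_n)$ pairs. Hence, for fixed $d$, the $\nu$-expected number of nodes with $d-1$ descendants is
$$\frac{q_{n,d}}{m_n}\cdot\frac{m_{n-d}}{a_{n-d}}+o(1)\longrightarrow\hat s_d\rho^d,$$
by Theorems 1.1 and 1.2. These expectations are uniformly bounded, so dominated convergence gives
$$\mathbb E_\nu\psi\to\sum_d2^{1-d}\hat s_d\rho^d=\lambda.\qquad∎$$

### 2.3. Sparse DAGs

Throughout this subsection $G,H\sim\mathbb D(n,p)$ are independent, and $\varepsilon>0$ is small and fixed.

**Proposition 2.8.** *Let $np\ge1$. Whp $\mathrm{dist}(G,H)\ge3$ if $np\le(\frac12-\varepsilon)\log n$, and $\mathrm{dist}(G,H)\ge4$ if $np\le(\frac14-\varepsilon)\log n$.*

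*Proof.* Let $K,D$ be any DAGs at distance at most one. By Lemma 2.1, the vectors $\delta_U$ for the components $U$ of $K$ lie in $\{0,c_D-c_K\}$. They sum to $c_D-c_K$, so at most one is nonzero. Evaluating on 2-sets, we find that all but at most one of the components of $K$ are ancestral in $D$ and have the same skeleton there.

Restrict $G$ to its first $m$ nodes. Let $\xi$ count the two-node components of this restriction whose nodes are both isolated in $H$. These pairs are disjoint and ancestral in $G$, and
$$\mathbb E\xi=\binom m2p(1-p)^{2m+2n-7}.$$
The events for two disjoint pairs are independent up to a factor $(1-p)^{-8}$. So $\mathrm{Var}\,\xi\le\mathbb E\xi+O(p)(\mathbb E\xi)^2$, and whp $\xi\ge4$ whenever $\mathbb E\xi\to\infty$.

In the first range take $m=\lfloor1/p\rfloor$, so that $\mathbb E\xi=\Theta(e^{-2np}/p)\to\infty$. If $\mathrm{dist}(D,H)\le1$, then two of the pairs consist of sources of $D$. Both pairs are ancestral in $G$ and $D$, and the skeletons differ on each. Exchanging one of them shows that $\mathrm{dist}(G,D)\ge2$.

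In the second range take $m=n$, so that $\mathbb E\xi=\Theta(n^2pe^{-4np})\to\infty$. Suppose that $\mathrm{dist}(G,D)\le1$ and $\mathrm{dist}(D',H)\le1$. Two of the pairs are ancestral in both $D$ and $D'$, and span an arc in $D$ but not in $D'$. Hence $\mathrm{dist}(D,D')\ge2$. ∎

The matching upper bounds use walks through very dense DAGs. A *layering* of $[n]\setminus B$ is an ordered partition into *layers* of at least two nodes. Given a DAG on $B$, called the *base*, we form the *layered DAG* by giving each node outside $B$ as parents all of $B$ and all nodes in lower layers. Put $R=\{1,2,3,4\}$.

**Proposition 2.9.** *Let $\frac14\log n\le np\le n^{2/3}$. Whp, for every set $B$ each of whose nodes lies in $R$ or has degree at most $2$ in $G$ or in $H$, there is a layering of $[n]\setminus B$ with the following properties.*

1. *The bottom layer has between $n/10$ and $n/8$ nodes, and the top layer has $\lceil\log n\rceil$.*
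2. *For each $K\in\{G,H\}$, if $K-B$ is connected and $B$ lies in no family of $K$, then $K$ is adjacent to the layered DAG with base $K|_B$.*

To prove this, put $M_0=\{x,y>2n/3\}$ and $M_1=\{x,y\le n/3\}$. Condition on positions for which both sets have $(1/9+o(1))n$ nodes. The *$G$-links* of $v$ are its $G$-children in $M_0$ if $x(v)\le n/2$, and its $G$-parents in $M_1$ otherwise. Call $v$ *$G$-poor* if it has fewer than $np/20$ of them. Make the same definitions for $H$, and call a node *poor* if it is poor for either. Let $\Gamma$ be the union of the two skeletons as a multigraph, so that a common edge is a cycle of length two.

**Lemma 2.10.** *Whp the following hold, as do the same statements for $H$.*

- *(a) Any two nodes have fewer than $np/100$ common neighbours in $G$.*
- *(b) In the bipartite graph of $G$-arcs between $M_0$ and $M_1$, every induced subgraph of minimum degree at least $np/30$ is connected.*
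- *(c) There are $o(n)$ poor nodes. No connected subgraph of $\Gamma$ on at most $1000$ nodes contains $400$ poor nodes, or contains both a poor node and a cycle.*

*Proof.* (a) A given pair fails with probability at most $(100ep)^{np/100}=o(n^{-2})$.

(b) Let $1\le s'\le\min(s,n/200)$. The probability that some sets of sizes $s$ and $s'$ on opposite sides span at least $snp/30$ arcs is at most
$$\Big[(en/s')^2(30es'/n)^{np/30}\Big]^s.$$
The bracket is uniformly $o(1)$, so the sum over $s,s'$ is $o(1)$. Each component of a subgraph as in (b) therefore has more than $n/200$ nodes on both sides. Any two sets of that size on opposite sides are joined, except with probability $4^ne^{-pn^2/40000}=o(1)$.

(c) Fix a set $S$ of at most $1000$ nodes. A node of $S$ can be poor only if it has fewer than $np/20$ links outside $S$, in $G$ or in $H$. These events have probability at most $2e^{-np/80}\le2n^{-1/320}$. They are independent of each other and of the arcs inside $S$. Markov's inequality gives the first statement, and shows that whp no node is poor if $np\ge100\log n$.

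Otherwise, sum over spanning trees and over connected spanning subgraphs with one cycle. The expected numbers of the two forbidden configurations are $n^{1-400/320+o(1)}$ and $n^{-1/320+o(1)}$ at most. ∎

*Proof of Proposition 2.9.* Assume the conclusions of Lemma 2.10. Call an arc of $G-B$ *forced* if it lies in a v-structure of $G-B$, and similarly for $H$.

*Construction.* Consider each component $C$ of the subgraph of $G-B$ induced by its $G$-poor nodes. If $C$ has a neighbour $g$ in $G-B$, choose one, and choose a spanning tree of $G|_{C\cup\{g\}}$ with root $g$. The root is not $G$-poor. If $G-B$ is connected, these *$G$-trees* cover all $G$-poor nodes outside $B$.

List the nodes of a tree from the root, so that each later node $v$ has a tree neighbour $u$ listed earlier. Build a linear order by inserting the nodes as listed. If $v\to u$ is a forced arc, put $v$ on top. Otherwise put $v$ immediately below $u$. Construct and order the $H$-trees in the same way.

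The trees are edge-disjoint in $\Gamma$, and each tree edge has a poor end. Their union is a forest by (c), since a short cycle would contain a poor node, and a long one would contain a path on $800$ nodes with $400$ poor nodes. So the trees can be enumerated with each meeting the earlier ones in at most one node. Their orders therefore have a common linear extension.

Let $W$ consist of the poor nodes, the roots and $R$. Then $B\subseteq W$ and $|W|=o(n)$. The nodes of $(M_0\cup M_1)\setminus W$ are called *anchors*. Take $M_0\setminus W$ as the bottom layer. Split $M_1\setminus W$ into the two highest layers, with $\lceil\log n\rceil$ nodes on top. Put the other nodes outside $B$ in between, with the tree nodes in distinct layers that follow the linear extension. There are enough other nodes to give each layer two. This gives property 1.

*Links to anchors.* Suppose that $v\notin B$ is not $G$-poor. Each of its $G$-links $u\in W\setminus R$ is poor, or is a root with a poor tree neighbour $z$. In the latter case $z\ne v$, since otherwise the tree is an $H$-tree and $uv$ is a double edge at a poor node. By (c), distinct $u$ lead to distinct poor nodes, and there are fewer than $400$ of them.

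So $v$ has at least $np/30$ links that are anchors. The corresponding arcs are all forced: the head of such an arc has at least $np/30$ anchor parents, and by (a) most of them are not neighbours of its tail.

*Mixtures.* By symmetry we prove property 2 for $G$. Let $D$ be the layered DAG with base $G|_B$, and let $Y$ be a mixture of $G$ and $D$. Applying Lemma 2.2 from the top layer downwards shows that all slots $(v,D)$ with $v\notin B$ are rigid. Indeed, no family of $G$ or of the base contains $B$, and a family in a lower layer omits a node of its own layer.

For $v\notin B$, the event $N_v=\{\mathrm{pa}_Y(v)\ne\mathrm{pa}_D(v)\}$ thus has probability $1/2$. For nonempty $S$ disjoint from $B$, equation (2) reads
$$\sum_{v\in S}\mathbb P\big(N_v\text{ and }S\subseteq\mathrm{fa}_Y(v)\big)=\tfrac12c_G(S).\tag{6}$$
Apply this to a v-structure and to its pair of parents. It shows that a forced arc $u\to v$ lies in $Y$ on $N_v$. If $v$ is in a lower layer than $u$, that arc prevents $u$ from having its $D$-parents. Hence
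$$N_u=N_v\quad\text{whenever }u\to v\text{ is forced and }v\text{ is lower than }u.\tag{7}$$
By (b) and (7), the events $N_v$ of all anchors equal a single event $N$. Links to anchors then give $N_v=N$ for every $v\notin B$ that is not $G$-poor.

*Poor nodes.* Fix a $G$-tree. For a node $v$ of it, call the anchors and the nodes listed before $v$ *older* than $v$. We show by induction that $N_v=N$, and that at each outcome in $N$ one of the following holds:

- (α) $v$ has an older parent in $Y$;
- (β) $Y$ has a directed path from $v$ to an older node in a lower layer.

For the root, use a link to an anchor. Now let $v$ have the earlier tree neighbour $u$. If $v\to u$ is forced, then (7) gives $N_v=N_u=N$, and this arc gives (β).

Otherwise $v$ is lower than $u$, so off $N=N_u$ the arc $v\to u$ is in $Y$. Both events in (6) for $S=\{u,v\}$ are therefore contained in $N$, and so they partition $N$. Take an outcome in $N$. If $u\to v$ is in $Y$, then $N_v$ and (α) hold.

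Suppose instead that $v\to u$ is in $Y$. If $u$ had an older parent $u'$, then (6) would give $c_G(\{u',u\})=c_G(\{u',u,v\})=1$. By (c), the poor node $v$ lies in no triangle. So $u'\to u\leftarrow v$ would be a v-structure of $G-B$, contrary to our case. Thus (β) holds for $u$, with a path to some node $z$. Since $v$ was inserted immediately below $u$, the node $z$ is also lower than $v$. This gives (β) for $v$. As $z\in\mathrm{pa}_D(v)$, acyclicity gives $N_v$. Hence $N\subseteq N_v$, and equality of probabilities completes the induction.

Off $N$, every node outside $B$ now has its $D$-parents, so $B$ is ancestral in $Y$. On subsets of $B$ we have $c_G=c_D$, and hence $c_Y=c_D$. By (1), $c_Y=c_D$ off $N$. Since rigid slots exist, $c_G\ne c_D$, and the two DAGs are adjacent. ∎

**Proposition 2.11.** *If $(\frac12+\varepsilon)\log n\le np\le n^{2/3}$, then whp $\mathrm{dist}(G,H)\le2$.*

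*Proof.* Let $I_G,I_H$ be the sets of isolated nodes, and put $B=I_G\cup I_H\cup R$. The set $J=I_H\cup R$ is independent of $G$. Whp $|J|\le n^{1/2-\varepsilon/2}$, and whp $J=R$ if $np\ge2\log n$. In either case $|J|^2p\to0$, so whp $G|_J$ has no arcs, and neither does $G|_B$. The nodes of $R$ have a common child with probability at most $np^4\to0$. So whp $B$ lies in no family of $G$.

By Theorem 1.3, whp $G-J$ consists of one large component and isolated nodes. The expected number of these isolated nodes with a neighbour in $J$ is at most $n|J|p(1-p)^{n-|J|-1}=o(1)$. So whp they all lie in $I_G$, and $G-B$ is connected.

The same holds for $H$. By Proposition 2.9, one layered DAG with no arcs inside $B$ is adjacent to both. ∎

**Proposition 2.12.** *If $(\frac14+\varepsilon)\log n\le np\le\frac34\log n$, then whp $\mathrm{dist}(G,H)\le3$.*

*Proof.* Let $A$ and $B$ be the complements of the largest components of $G$ and $H$. By Theorem 1.3, whp they consist of components with at most three nodes. The expected number of $k$-node components is $O(n(np)^{k-1}e^{-knp})$. So whp $|A|,|B|\le n^{3/4}$, and $G|_A$ and $H|_B$ have at most $n^{1/2-\varepsilon}$ arcs. The numbers of isolated nodes tend to infinity in probability [3].

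Apply Proposition 2.9 to $G$ and an independent auxiliary DAG. This gives a layered neighbour $G'$ of $G$ with base $G|_A$. Independently, obtain a layered neighbour $H'$ of $H$ with base $H|_B$. Relabel the pair $(H,H')$ by a uniform permutation, which preserves the law of $(G,H)$. We verify the conditions of Proposition 2.3 for $G',H',A,B$, using only the randomness of this permutation.

*Condition 1.* A main parent set $P$ has between $5$ and $n-5$ nodes. It lies in a given family of the other DAG of size at most $|P|+1$ with probability at most $(|P|+1)/\binom n{|P|}=O(n^{-4})$. So whp this never happens. Families of the bases have at most three nodes. We may therefore apply Lemma 2.2 to the main slots in order of decreasing size of parent set.

*Condition 2.* Whp the two top layers are disjoint, and each meets the bottom layer of the other DAG. Also whp each base contains a node above the bottom layer of the other DAG.

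Start from $(a,G')$, where $a$ is in the top layer of $G'$ and the bottom layer of $H'$. Using the arc $v\to a$, rule (R2) settles $(v,H')$ for every $v$ above the bottom of $H'$ and outside the top of $G'$. This includes a node in the top of $H'$ and the bottom of $G'$, so the symmetric statement follows. With (R1), all slots above the bottom layers are settled.

Let $v$ be in the bottom layer of $H'$. If $v$ is above the bottom of $G'$, use (R1). Otherwise choose $u\in B=\mathrm{pa}_{H'}(v)$ above the bottom of $G'$, and apply (R2) to $v\to u$. The bottom layer of $G'$ is symmetric.

*Condition 3.* The expected number of arcs of $H|_B$ with both ends in $A$ is $O(n^{1/2-\varepsilon}n^{-1/2})=o(1)$. So whp every neighbour in $H|_B$ of a node $v\in A\cap B$ lies outside $A$, and is thus a child of $v$ in $G'$. The other half is symmetric.

Hence whp $G,G',H',H$ is an edge-walk. ∎

Combining Theorem 2.4 with Propositions 2.8, 2.11 and 2.12 gives the table of the introduction.

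**Theorem 2.13.** *Fix $\varepsilon>0$, and let $G,H\sim\mathbb D(n,p)$ be independent, with $1/n\le p\le1/2$. Whp $\mathrm{dist}(G,H)$ is*

- *at least $4$ if $np\le(\frac14-\varepsilon)\log n$;*
- *equal to $3$ if $(\frac14+\varepsilon)\log n\le np\le(\frac12-\varepsilon)\log n$;*
- *equal to $2$ if $np\ge(\frac12+\varepsilon)\log n$ and $p\sqrt n/\log n\to0$;*
- *equal to $1$ if $p\sqrt n/\log n\to\infty$.*

## 3. Discussion

By Theorem 2.7, almost every vertex of $\mathrm{CIM}_n$ is adjacent to almost every other. Listing the neighbours of a typical vertex thus amounts to listing nearly all Markov equivalence classes. Moves that preserve the skeleton, or change it at one node, form a vanishing proportion of the edges. This confirms asymptotically what the computations for $n=4$ reported in [5, 8] suggest.

Recognising an edge is nevertheless usually easy. The test (5) runs in polynomial time, and it is correct for all but an $o(1/n)$ proportion of pairs, represented by random members of their classes. Its errors are therefore rare even compared with the non-edges. In particular, almost every non-edge has a rhombus witness obtained by exchanging the parents of a single node.

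We have not determined the limiting probabilities inside the windows at $np\sim\frac14\log n$ and $np\sim\frac12\log n$. Another question concerns larger faces. Theorem 2.7 shows that $k=o(\sqrt n)$ random vertices are whp pairwise adjacent. We do not know whether they also span a simplex face.
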